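# Near-optimality of Model Predictive Control without turnpike assumptions for a class of autonomous semilinear parabolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study standard Model Predictive Control, without terminal conditions or discounting, for autonomous semilinear evolution equations with a smooth state cost and a quadratic control cost. Under stabilizability and detectability conditions of monotonicity type, we prove that for long horizons $T$ the closed loop generated by global minimizers attains the optimal long-run average cost up to $O(T^{-1/2})$. We assume no turnpike property, no convexity of the problem and no smallness of the data. The class contains the cubic heat equation with Dirichlet conditions in up to three dimensions, with localized control and static targets of any size. The proof rests on a sensitivity estimate for the value function with respect to the horizon. We also bound the performance for implicit Euler discretizations on a fixed time grid that is fine on an initial window and arbitrary afterwards. An ordinary differential equation in a Hilbert space shows that the exponent $1/2$ is optimal within the abstract class.

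## 1. Introduction

This paper gives a performance guarantee for Model Predictive Control (MPC) of nonlinear problems whose optimal long-run behavior is unknown. Its starting point is the work of Grüne, Schaller and Schiela [12]. For semilinear parabolic problems they proved an exponential turnpike property and the exponential decay of perturbations of the optimality system. Their main application is MPC, where one repeatedly optimizes over a horizon $T$ and applies the result for a short time $\tau$. The decay suggests that the end of the horizon, and a coarse grid far in the future, do little harm to the closed loop, see also [13].

The results of [12] are local and require a sign condition on the Hessian of the Lagrangian, which is verified there for small targets. The turnpike theorems for semilinear heat equations in [19, 21] also concern small targets. For large targets even the steady problem can have several minimizers [20]. We therefore ask whether MPC needs the turnpike property at all.

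To our knowledge, the existing proofs of near-optimality for the standard scheme rely on an optimal steady state that attracts optimal trajectories, usually by strict dissipativity [10, 11, 14]. In discrete time some such hypothesis is needed. Müller and Grüne [17] showed that, if the optimal regime is periodic, the loss can stay bounded away from zero for arbitrarily long horizons. Work on non-stationary regimes therefore modifies the algorithm. It uses multi-step schemes adapted to the period [17], discounted costs under periodic dissipativity [15, 22, 23], or terminal ingredients built from a known regime or policy [7, 16].

We show that for a broad class of smooth autonomous problems in continuous time no modification is needed. Let $\ell$ be the running cost and $\ell^*$ the best possible long-run average. Under the stabilizability and detectability conditions of Assumption 1, Theorem 13 gives
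$$\ell^*\le\limsup_{t\to\infty}\frac1t\int_0^t\ell(x_{\rm MPC},u_{\rm MPC})\,ds\le \ell^*+\frac{c}{\sqrt T}$$
for every initial state, all sufficiently large $T$ and all $\tau\le1$, if the subproblems are solved globally. The optimal regime may be non-unique, periodic or aperiodic.

Theorem 15 extends this to time-discrete subproblems on a fixed grid that resolves an initial window. It covers the exponentially graded grids proposed in [12], without smallness of the target or of the errors on the coarse part. Theorem 17 shows that the rate $T^{-1/2}$ is attained in the abstract class. In particular it cannot be replaced by the rate $T^{-1}$ of the open-loop averages. We do not claim that the rate is attained by a heat equation.

The argument is short to describe. As observed in [11], the closed-loop cost is controlled by the increment $v_T-v_{T-\tau}$ of the value function. One usually estimates it by letting an optimal trajectory wait at the turnpike for an additional time $\tau$. We instead run the trajectory at a slightly lower speed and correct the resulting defect by a stabilizing feedback. This shows, up to a lower order term, that $T\mapsto v_T$ is semiconcave with constant $c/T$. Since $v_T-\ell^*T$ is bounded, its slope is then of order $T^{-1/2}$.

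Changing the speed of a curve is a known device in the large time analysis of Hamilton–Jacobi equations [2, 6, 9], and decay of the time derivative is used in [4]. For Tonelli Lagrangians on compact manifolds, a version of our result without a rate follows by combining [9] and [11]. There every reparametrized curve is admissible. With localized control this is false, and the correction has to be estimated to second order, uniformly in $T$. If the energy space is compactly embedded, we also obtain that $v_T-\ell^*T$ converges (Corollary 12). In the turnpike literature such expansions are derived from the turnpike property [1, 8].

Section 2 introduces the problem class and Section 3 derives bounds that are independent of $T$. The sensitivity estimate is proved in Section 4 and applied to MPC in Section 5. Section 6 contains the example attaining the rate.

## 2. Setting and preliminaries

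Let $V$, $H$, $U$ be real separable Hilbert spaces. We write $\|\cdot\|$ for the norms of $H$ and $U$ and assume that $V\subset H$ is dense with $\|\cdot\|\le\|\cdot\|_V$. The case $V=H$ is allowed. Let $A\colon V\to V^*$ be the Riesz map and $B\in L(U,H)$. We consider
$$
\begin{aligned}
&\min_u\ J_T(x_0,u):=\int_0^T\ell(x,u)\,dt+\Phi(x(T)),\qquad \ell(x,u):=j(x)+\tfrac12\|u\|^2,\\
&\text{s.t. }\ x'+Ax+F(x)=Bu,\qquad x(0)=x_0\in H,\qquad u(t)\in U_{\rm ad}.
\end{aligned}\tag{1}
$$
The main case is $\Phi=0$. Other terminal costs will represent the coarse part of a time grid.

**Assumption 1.**

i) $F=G+N$, where $G\colon V\to H$ is the gradient of a convex function $\mathcal G\colon V\to[0,\infty)$ with $\mathcal G(0)=0$, and $N\colon H\to H$ is Lipschitz with $N(0)=0$. The map $F\colon V\to H$ is Fréchet differentiable and $F'$ is Lipschitz on bounded subsets of $V$.

ii) $j\colon H\to[0,\infty)$ has a Lipschitz continuous gradient.

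iii) (Stabilizability) There are $K\in L(H,U)$ and $\gamma>0$ such that
$$\langle (A-BK)(x-y)+F(x)-F(y),\,x-y\rangle\ge\gamma\|x-y\|_V^2\qquad\forall x,y\in V.\tag{2}$$
Moreover, $0\in U_{\rm ad}$ and $U_{\rm ad}+\operatorname{ran}K\subset U_{\rm ad}$.

iv) (Detectability) There are $\kappa,\nu>0$ such that for all $x\in V$ and $u\in U$
$$\ell(x,u)+2\kappa\langle Ax+F(x)-Bu,x\rangle\ge\nu(\|x\|^2+\|u\|^2)-1/\nu .$$

Condition iii) allows $U_{\rm ad}=U$. If $K=0$, it allows any set containing $0$, convex or not. Condition iv) only restricts large states and controls.

**Example 2.** Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain, $H=L_2(\Omega)$, and $V=H_0^1(\Omega)$ or $H^1(\Omega)$. For $a,\alpha>0$ and any $x_d\in L_2(\Omega_o)$ consider
$$x'-a\Delta x+f(x)=\alpha^{-1/2}\chi_{\Omega_c}u,\qquad j(x)=\tfrac12\|x-x_d\|^2_{L_2(\Omega_o)}.$$
The Tikhonov parameter $\alpha$ has been moved into $B$. Let $f\in C^2(\mathbb R)$ satisfy $f(0)=0$, $f'\ge c_0$ for some $c_0\in\mathbb R$, and $|f''(s)|\le c(1+|s|^p)$. Here $p=1$ if $n=3$, and $p\ge1$ is arbitrary otherwise.

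Put $A=I-a\Delta$, $G(x)=f(x)-c_0x$ and $N=(c_0-1)I$. Then i) follows from the Hölder and Sobolev inequalities, and ii) is clear. Suppose that for some $k\ge0$ both $-a\Delta+c_0+k\chi_{\Omega_c}$ and $-a\Delta+c_0+k\chi_{\Omega_o}$ are coercive on $V$. This is the type of condition used in [12]. Then (2) holds with $BK=-k\chi_{\Omega_c}$. Also
$$\langle Ax+F(x),x\rangle\ge\gamma\|x\|^2-4kj(x)-2k\|x_d\|^2_{L_2(\Omega_o)},$$
which gives iv) for small $\kappa$.

For Dirichlet conditions and nondecreasing $f$ one can take $k=0$, so that $\Omega_c$ and $\Omega_o$ are arbitrary. For $\Omega_c=\Omega_o=\Omega$, every $c_0$ is allowed.

**Remark 3.** Assumption 1 implies neither a steady nor a periodic turnpike. It holds in $V=H=\mathbb C^2$ for $x'=(\mathrm ix_1,\mathrm i\sqrt2x_2)+u$ and $j(x)=\sum_k(\sqrt{1+|x_k|^2}-\sqrt2)^2$. The motions of zero cost are quasi-periodic, and every steady state or periodic orbit has positive average cost.

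Put $\varphi=\frac12\|\cdot\|_V^2+\mathcal G$. The state equation is a Lipschitz perturbation of the subgradient flow of $\varphi$ in $H$. By [3, Chapter III], for $u\in L_2(0,T;U)$ it has a unique solution $x\in C([0,T];H)$. For every $\delta>0$, this solution belongs to $H^1(\delta,T;H)\cap L_2(\delta,T;D(A))$ and $\varphi(x)$ is absolutely continuous on $[\delta,T]$. If $x_0\in V$, one can take $\delta=0$.

We call $(x,u)$ *admissible* if in addition $u(t)\in U_{\rm ad}$ a.e., and we write $q(t):=\|x(t)\|^2+\|u(t)\|^2$. Convexity gives $\varphi(x)\le\langle Ax+G(x),x\rangle$. Testing with $x$ and $x'$ therefore yields
$$\tfrac{d}{dt}\|x\|^2+2\varphi(x)\le cq,\qquad \|x'\|^2+2\tfrac d{dt}\varphi(x)\le cq.\tag{3}$$
Condition iv) yields
$$\nu\int_s^tq\le\int_s^t\ell(x,u)+\kappa\|x(s)\|^2-\kappa\|x(t)\|^2+\frac{t-s}\nu.\tag{4}$$
We denote by $\|g\|_{\rm ul}$ the supremum of the $L_2$-norms of $\|g(\cdot)\|$ over all subintervals of length at most one.

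**Lemma 4.** *Let $(x,u)$ be admissible on $[0,T]$ with $\sup\|x\|+\|u\|_{\rm ul}\le R$. Then $\sup\|x\|_V+\|x'\|_{\rm ul}\le c(R)$ on $[1,T]$, with $c(R)$ independent of $T$. If $\|x_0\|_V\le R$, the same holds on $[0,T]$.*

*Proof.* By the first inequality in (3), every unit interval contains a time at which $\varphi(x)\le c(R)$. Integrate the second inequality from such a time, or from $0$. ∎

**Definition 5.** For $L\geq0$, let $\mathcal T_L$ be the set of all $\Phi\colon H\to\mathbb R$ such that for all $x,y\in H$
$$|\Phi(x)-\Phi(y)|\le L(1+\|x\|+\|y\|)\|x-y\|,\qquad\Phi(x)+\kappa\|x\|^2\ge\Phi(0)-L.$$

From now on Assumption 1 holds and $\Phi\in\mathcal T_L$. Constants $c,\mu>0$ depend only on the data in Assumption 1 and on $L$. Further dependencies are displayed, as in $c(R)$.

The optimal value of (1) is denoted by $v_T(x_0)$, or by $v_T^\Phi(x_0)$ if $\Phi$ matters. A control is *$\rho$-optimal* if $J_T(x_0,u)\le v_T(x_0)+\rho$. In that case dynamic programming gives
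$$\int_s^t\ell(x,u)+v_{T-t}(x(t))\le v_{T-s}(x(s))+\rho,\qquad0\le s\le t\le T.\tag{5}$$

**Algorithm 6** (MPC). Fix $T\geq1$, $\tau\in(0,1]$, a tolerance $\eta\in[0,1]$ and $x^0=x_0$. For $k=0,1,\dots$:

1. Compute an $\eta\tau$-optimal control for (1) with initial state $x^k$.
2. Apply its restriction to $[0,\tau]$ and call the resulting state $x^{k+1}$.

For $\eta=0$ this presupposes that minimizers exist. Any of them may be selected. By (5), the closed loop $(x,u)$ satisfies
$$\int_{k\tau}^{(k+1)\tau}\ell(x,u)+v_{T-\tau}(x^{k+1})\le v_T(x^k)+\eta\tau,\qquad x^k=x(k\tau).\tag{6}$$

## 3. $T$-independent bounds for values and optimal trajectories

We first estimate the cost of following a given trajectory from another initial state.

**Lemma 7.** *Let $(x,u)$ be admissible on $[0,T]$ with $\|x_0\|^2+\int_0^tq\le M^2(1+t)$ for all $t\le T$, where $M\ge1$. Then for all $y_0\in H$ and $d=\|y_0-x_0\|$,*
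$$v_T(y_0)\le J_T(x_0,u)+c\,d\,(M+d).$$

*Proof.* Let $y$ start in $y_0$ with the admissible control $u+K(y-x)$. By (2), $\|y(t)-x(t)\|\le e^{-\gamma t}d$. Hence the running costs differ by at most $ce^{-\gamma t}d(1+d+\sqrt q)$. Integration by parts gives $\int_0^Te^{-\gamma t}q\le cM^2$, so the integral of this difference is at most $cd(M+d)$. By (3), $\|x(T)\|\le cM\sqrt{1+T}$. Thus the terminal costs also differ by at most $cd(M+d)$. ∎

The next lemma is a variant of Datko's argument [5]. We will use it for both the open and the closed loop.

**Lemma 8.** *Let $0=t_0<\dots<t_m$ have steps of length at most one. Let $(x,u)$ be admissible on $[0,t_m]$ with*
$$\int_{t_i}^{t_k}q\le M\big(1+\|x(t_i)\|^2+t_k-t_i\big)\qquad\forall i<k.$$
*Then there are $c(M),\mu(M)>0$ such that for all $t\le t_m$*
$$\|x(t)\|^2+\int_t^{\min(t+1,t_m)}\|u\|^2\le c(M)\big(1+e^{-\mu(M) t}\|x_0\|^2\big).\tag{7}$$

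*Proof.* In this proof $c$ may depend on $M$. Put $a_i=\|x(t_i)\|^2$. By (3),
$$\|x(t)\|^2+\int_{t_i}^tq\le c(1+a_i+t-t_i)\qquad\text{for }t\ge t_i.\tag{8}$$
Let $P$ be a positive even integer and $t_k\in[t_i+P,t_i+P+1]$. Divide $[t_i,t_i+P]$ into intervals of length two. One of them, $I$, satisfies $\int_Iq\le c(1+a_i/P)$.

The second half of $I$ contains a grid point $t_l$. Integrating (3) from a time in the first half at which $\|x\|^2\le\int_Iq$, we get $a_l\le c(1+a_i/P)$. Now (8), started at $t_l$, gives $a_k\le c(P+a_i/P)$ with $c$ independent of $P$. Fix $P\ge2c$, so that $a_k\le cP+a_i/2$. Iterating this and using (8) in between proves (7). ∎

**Proposition 9.** *There are $c,\mu>0$ and a number $\ell^*\geq0$, which does not depend on $\Phi$, such that for all $T\ge0$ and $x_0\in H$:*

i) $-c\le v_T(x_0)+\kappa\|x_0\|^2-v_T(0)\le c(1+\|x_0\|^2)$;

ii) *every $1$-optimal pair satisfies (7) on $[0,T]$ with the constants $c,\mu$;*

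iii) $v_T\in\mathcal T_c$;

iv) $|v_T(x_0)-\Phi(0)-\ell^*T|\le c(1+\|x_0\|^2)$.

*Proof.* Put $\tilde v_T=v_T+\kappa\|\cdot\|^2$. Resting at the origin is admissible, so
$$v_{T-s}(0)\le j(0)(t-s)+v_{T-t}(0)\qquad\text{for } s\le t\le T.\tag{9}$$
By (4) and (5), every $1$-optimal pair satisfies
$$\nu\int_s^tq\le\tilde v_{T-s}(x(s))-\tilde v_{T-t}(x(t))+1+(t-s)/\nu.\tag{10}$$
From (4), (9) and Definition 5 we also have the crude bound
$$v_T(0)-\tilde v_T(x_0)\le L+(j(0)+1/\nu)T.\tag{11}$$

Fix $T_1$ and let $D<\infty$ be the supremum of the left-hand side of (11) over $T\le T_1$ and $x_0\in H$. Choose $(T,x_0)$ for which it is at least $D-1$, and a corresponding $1$-optimal pair. If $T\le1$, then $D\le c$ by (11). Otherwise (10) and (9) give
$$\nu\int_0^tq\le\big(v_T(0)-D+1\big)-\big(v_{T-t}(0)-D\big)+1+t/\nu\le c(1+t).$$
The unknown $D$ has cancelled. Pick $s\in[0,1]$ with $\|x(s)\|\le c$ and apply Lemma 7 on $[s,T]$ with $y_0=0$. Since $\ell\ge0$,
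$$v_T(0)\le j(0)+v_{T-s}(0)\le J_T(x_0,u)+c\le\tilde v_T(x_0)+c.$$
Thus $D\le c$ independently of $T_1$, which is the lower bound in i).

For a $1$-optimal pair starting at $0$, this bound together with (9) and (10) gives $\int_0^tq\le c(1+t)$. Lemma 7 then gives the upper bound in i).

Inserting i) and (9) into (10) yields $\int_s^tq\le c(1+\|x(s)\|^2+t-s)$ for every $1$-optimal pair. Lemma 8 gives ii). Applying Lemma 7 to $\rho$-optimal pairs with $M=c(1+\|x_0\|)$ and letting $\rho\to0$ gives the Lipschitz estimate in iii). The other inequality in iii) is contained in i).

For iv), put $m(S)=v_S^0(0)$. We claim that
$$|v^\Phi_{S+T}(0)-m(S)-v_T^\Phi(0)|\le c.$$
For the upper estimate, continue a $1$-optimal pair for $m(S)$. For the lower estimate, split a $1$-optimal pair for $v^\Phi_{S+T}(0)$ at time $S$. In both cases $x(S)$ is bounded by ii), and iii) applies.

For $\Phi=0$ the claim says that the locally bounded function $m$ is additive up to $c$. Hence $\ell^*=\lim_{S\to\infty} m(S)/S$ exists by Fekete's lemma. From $|m(kS)-km(S)|\le kc$ we get $|m(S)-\ell^*S|\le c$. The claim with $T=0$, together with i), now gives iv). ∎

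By iv), no admissible pair on $[0,\infty)$ has a long-run average cost below $\ell^*$. Theorem 13 will show that $\ell^*$ is the infimum of these averages.

## 4. Sensitivity with respect to the horizon

### 4.1. A time dilation estimate

The following lemma replaces the turnpike property. Its essential point is that one slope $E$ serves for both signs of $s$.

**Lemma 10.** *Let $S\ge1$ and let $(x,u)$ be admissible on $[0,S]$ with $\|x_0\|_V+\sup\|x\|+\|u\|_{\rm ul}\le R$. Then there is $E\in\mathbb R$ such that*
$$v_{S+s}(x_0)\le J_S(x_0,u)+Es+c(R)\,\frac{s^2+|s|}{S}\qquad\text{for all }|s|\le S/2.$$

*Proof.* In this proof $c$ may depend on $R$. Put $\varepsilon=s/S$, $\sigma=1/(1+\varepsilon)\in[\frac23,2]$ and $\delta=1-\sigma$. Then $|\delta|\le2|\varepsilon|$ and $|\delta-\varepsilon|\le2\varepsilon^2$. Let $y$ solve
$$\sigma y'+Ay+F(y)=B(u+Ke),\qquad e:=y-x,\qquad y(0)=x_0,$$
on $[0,S]$. The pair $t\mapsto(y,u+Ke)(\sigma t)$ is admissible on $[0,S+s]$. Therefore
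$$v_{S+s}(x_0)\le(1+\varepsilon)\int_0^S\ell(x+e,u+Ke)\,dt+\Phi(x(S)+e(S)).\tag{12}$$

*First order.* By Lemma 4, $\sup\|x\|_V+\|x'\|_{\rm ul}\le c$. The difference satisfies
$$\sigma e'+(A-BK)e+F(y)-F(x)=\delta x',\qquad e(0)=0.\tag{13}$$
Testing with $e$ and using (2) gives $\sigma\frac d{dt}\|e\|^2+\gamma\|e\|_V^2\le\delta^2\|x'\|^2/\gamma$. Hence $\sup\|e\|\le c|\delta|$, and $\int_I\|e\|_V^2\le c\delta^2$ on all intervals $I$ of length at most one.

Lemma 4, applied to the rescaled pair, now shows $\sup\|y\|_V\le c$. By Assumption 1 i),
$$\|F(y)-F(x)\|\le c\|e\|_V,\qquad\|F(y)-F(x)-F'(x)e\|\le c\|e\|_V^2.\tag{14}$$
Testing (13) with $e'$ gives
$$\sigma\|e'\|^2+\tfrac d{dt}\|e\|_V^2\le c\big(\|e\|_V^2+\delta^2\|x'\|^2\big).$$
We integrate this from $0$, or from a time in the preceding unit interval at which $\|e\|_V^2\le c\delta^2$. This yields
$$\sup\|e\|_V+\|e'\|_{\rm ul}\le c|\delta|.\tag{15}$$

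*Second order.* Put $\mathcal A(t)=A-BK+F'(x(t))$. Differentiating (2) gives $\langle\mathcal A(t)z,z\rangle\ge\gamma\|z\|_V^2$. Hence the problem $z'+\mathcal Az=g$, $z(0)=0$, has a unique solution, and $\sup\|z\|\le c\|g\|_{\rm ul}$.

Let $z$ be the solution for $g=x'$. It does not depend on $s$. By (13), $r=e-\delta z$ solves
$$r'+\mathcal Ar=\delta e'-\big(F(y)-F(x)-F'(x)e\big),\qquad r(0)=0.$$
By (14) and (15), $\sup\|r\|\le c\delta^2$. Consequently $\sup\|z\|\le c$ and $\sup\|e-\varepsilon z\|\le c\varepsilon^2$.

*Expansion of the cost.* Since $\nabla j$ is Lipschitz and $\int_0^Sq\le cS$, we obtain
$$\int_0^S\ell(x+e,u+Ke)\le\int_0^S\ell(x,u)+\varepsilon\int_0^S\langle\nabla j(x)+K^*u,z\rangle+cS\varepsilon^2 .$$
Both integrals on the right are at most $cS$ in modulus. The terminal cost in (12) differs from $\Phi(x(S))$ by at most $c|\varepsilon|$. The claim follows with
$$E=\frac1S\int_0^S\ell(x,u)+\langle\nabla j(x)+K^*u,z\rangle\,dt.\qquad∎$$

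### 4.2. Increments of the value function

**Theorem 11.** *Let Assumption 1 hold and $\Phi\in\mathcal T_L$. There is $c>0$ such that for all $x_0\in H$, $T\ge c\log(2+\|x_0\|)$ and $s\ge0$,*
$$|v_{T+s}(x_0)-v_T(x_0)-\ell^*s|\le\frac{c\,s}{\sqrt T}.$$

*Proof.* Let $(x,u)$ be $\rho$-optimal with $\rho\le1$. Put $S=T/2$ and $x_1=x(S)$. For $c$ large, the condition on $T$ ensures $S\ge4$ and $e^{-\mu(S-1)}\|x_0\|^2\le1$. By Proposition 9 ii) and Lemma 4, the restriction of $(x,u)$ to $[S,T]$ satisfies the hypothesis of Lemma 10 with $R$ independent of $x_0$. Let $E$ be its slope.

This restriction is $1$-optimal for $v_S(x_1)$. We take $s=\pm\sqrt S$ in Lemma 10 and apply Proposition 9 iv) to $v_S(x_1)$ and $v_{S+s}(x_1)$. This gives $\pm(\ell^*-E)\sqrt S\le c$, that is,
$$|E-\ell^*|\le c/\sqrt T.$$
For $|s|\le1$, Lemma 10 then yields
$$v_{T+s}(x_0)\le\int_0^S\ell(x,u)+v_{S+s}(x_1)\le v_T(x_0)+\rho+\ell^*s+\frac{c|s|}{\sqrt T}.$$
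Let $\rho\to0$. For $0\le s\le1$ this is the required upper bound. The same inequality with $(T+s,-s)$ in place of $(T,s)$ is the lower bound. Larger $s$ are covered by summation. ∎

In discrete time, $v_T-\ell^*T$ may oscillate forever [15, Example 2]. The following corollary excludes this for the problems of Example 2.

**Corollary 12.** *If in addition $V$ is compactly embedded in $H$, then $v_T-\ell^*T$ converges as $T\to\infty$, uniformly on bounded subsets of $H$. The limit $g$ satisfies $v_s^g=g+\ell^*s$ for all $s\ge0$.*

*Proof.* Put $g_T=v_T-\ell^*T$ and $\mathcal S_s\Psi=v_s^\Psi-\ell^*s$, so that $g_{T+s}=\mathcal S_sg_T$. By Proposition 9, all $g_T$ lie in one class $\mathcal T_{L'}$ and $g_T(0)$ is bounded. Since $H$ is separable, there are $T_n\to\infty$ and $g\in\mathcal T_{L'}$ with $g_{T_n}\to g$ uniformly on compact sets.

Let $\|x_0\|\le R$ and $s\ge1$. By Proposition 9 ii) and Lemma 4, the end points of $1$-optimal trajectories for terminal costs in $\mathcal T_{L'}$ lie in a ball of $V$ that does not depend on $s$. This ball $\mathcal K_R$ is compact in $H$, and
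$$|g_{T_n+s}(x_0)-\mathcal S_sg(x_0)|\le\sup_{\mathcal K_R}|g_{T_n}-g|\to0.\tag{16}$$
For fixed $s$, Theorem 11 gives $g_{T_n+s}(x_0)\to g(x_0)$. Hence $\mathcal S_sg=g$ for $s\ge1$, and for all $s\geq0$ by the semigroup property. Since (16) is uniform in $s\ge1$, it proves the convergence. ∎

## 5. Performance of Model Predictive Control

### 5.1. The closed-loop estimate

We can now state the main result.

**Theorem 13.** *Let Assumption 1 hold and $\Phi\in\mathcal T_L$, for example $\Phi=0$. There are $c,\mu>0$ with the following property. Let $x_0\in H$, $\tau\in(0,1]$, $\eta\in[0,1]$ and $T\ge c\log(2+\|x_0\|)$. Let $t$ be a multiple of $\tau$, and let $(x,u)$ be a closed loop of Algorithm 6, or any admissible pair starting in $x_0$ that satisfies (6) up to time $t$. Then:*

i) *The bound (7) holds on $[0,t]$ with the constants $c,\mu$.*

ii) *The cost satisfies*
$$-c(1+\|x_0\|^2)\le\int_0^t\ell(x,u)-\ell^*t\le c(1+\|x_0\|^2)+\Big(\frac c{\sqrt T}+\eta\Big)t .$$

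iii) *Every admissible pair $(y,w)$ with $y(0)=x_0$ satisfies*
$$\int_0^t\ell(x,u)\le\int_0^t\ell(y,w)+\Big(\frac c{\sqrt T}+\eta\Big)t+c\big(1+\|x(t)\|+\|y(t)\|\big)\|x(t)-y(t)\|.$$

*Proof.* Put $T'=T-\tau$. Let $R\ge\|x_0\|$, and assume that $T'$ is so large that Theorem 11 applies on the ball of radius $R$. If $\|x^k\|\le R$, then (6) and Theorem 11 give
$$\int_{k\tau}^{(k+1)\tau}\ell(x,u)\le v_{T'}(x^k)-v_{T'}(x^{k+1})+\Big(\ell^*+\frac c{\sqrt T}+\eta\Big)\tau.\tag{17}$$

Suppose that $x^0,\dots,x^{m-1}$ lie in this ball, where $m\tau\le t$. We sum (17) and use (4) and Proposition 9 i). For $i<k\le m$ this gives
$$\int_{i\tau}^{k\tau}q\le c\big(1+\|x^i\|^2+(k-i)\tau\big),$$
with $c$ independent of $R$. By Lemma 8, (7) holds on $[0,m\tau]$ with a constant $c_1\ge1$ independent of $R$. Choose $R^2=c_1(1+\|x_0\|^2)$. Then $\|x^m\|\le R$, and induction proves i) as well as (17) for all steps. The requirement on $T'$ follows from $T\ge c\log(2+\|x_0\|)$.

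Summing (17) gives
$$\int_0^t\ell(x,u)\le v_{T'}(x_0)-v_{T'}(x(t))+\Big(\ell^*+\frac c{\sqrt T}+\eta\Big)t.$$
The upper bound in ii) follows from i) and Proposition 9 iii). The lower bound is Proposition 9 iv) with zero terminal cost. For iii), dynamic programming and Theorem 11 give
$$\int_0^t\ell(y,w)+v_{T'}(y(t))\ge v_{T'+t}(x_0)\ge v_{T'}(x_0)+\Big(\ell^*-\frac c{\sqrt T}\Big)t .$$
Combine the last two displays and use Proposition 9 iii). ∎

Part iii) is a form of the transient optimality studied in [14]. The closed loop is nearly optimal among all trajectories that end near the same state.

### 5.2. A priori time grids

In this subsection $U_{\rm ad}$ is closed and convex. Let $0=t_0<\dots<t_n=T$ be any grid, with steps $h_i=t_i-t_{i-1}$. The implicit Euler discretization of (1) without terminal cost is
$$\min_{(x_i,u_i)\in V\times U_{\rm ad}}\ \sum_{i=1}^nh_i\,\ell(x_i,u_i)\quad\text{s.t.}\quad\frac{x_i-x_{i-1}}{h_i}+Ax_i+F(x_i)=Bu_i.\tag{18}$$
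Let $\Phi_k(x)$ be the optimal value of the part of (18) after $t_k$, started in $x_k=x$. We show that this is a terminal cost in the sense of Definition 5, however large the steps are.

**Lemma 14.** *There is $L$, depending only on the data in Assumption 1, such that $\Phi_k\in\mathcal T_L$ for every grid and every $k$.*

*Proof.* Put $q_i=\|x_i\|^2+\|u_i\|^2$. We have $\|x_i\|^2-\|x_{i-1}\|^2\le2\langle x_i-x_{i-1},x_i\rangle$. Hence (4), and with it (9)–(11), hold between grid points, with sums in place of integrals and $L=0$.

We first prove the analogue of Lemma 7. Consider a discrete trajectory starting at $t_l$ with $\sum_{r=l+1}^ih_rq_r\le M^2(1+t_i-t_l)$ for all $i$, where $M\geq1$. Follow it from a state $y_l$ at distance $d$ with the controls $u_i+K(y_i-x_i)$. By (2) and the theorem on strongly monotone operators, each step is uniquely solvable, and
$$\|y_i-x_i\|\le\omega_id,\qquad\omega_i=\prod_{r=l+1}^i(1+\gamma h_r)^{-1}.$$
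Since $\gamma h_i\omega_i=\omega_{i-1}-\omega_i$, we have $\sum h_i\omega_i\le1/\gamma$. Summation by parts gives $\sum h_i\omega_iq_i\le cM^2$. The additional cost is therefore at most
$$c\sum_{i>l}h_i\omega_id\,(1+\sqrt{q_i}+\omega_id)\le cMd+\frac{c_2\,d^2}{1+\gamma h_{l+1}}.\tag{19}$$

Choose $h_*>0$ with $c_2/(1+\gamma h_*)\le\kappa/2$. Let $D<\infty$ be the supremum of $\Phi_k(0)-\Phi_k(x)-\kappa\|x\|^2$ over all $k$ and $x$. Choose $(k,x_k)$ attaining it up to $1$, and a $1$-optimal discrete trajectory. If $T-t_k\le1+h_*$, then $D\le c$ by (11). Assume the contrary.

As in Proposition 9, $D$ cancels in (10), so $\sum_{r=k+1}^ih_rq_r\le c(1+t_i-t_k)$. For any $l\geq k$ with $t_l-t_k\le1+h_*$, we may rest at $0$ until $t_l$ and then follow the trajectory. Using (4) on $[t_k,t_l]$ and (19) with $d=\|x_l\|$, we obtain
$$D\le c+c\|x_l\|+\Big(\frac{c_2}{1+\gamma h_{l+1}}-\kappa\Big)\|x_l\|^2.\tag{20}$$
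Let $l$ be the last index with $t_l\le t_k+1$. If $h_{l+1}\ge h_*$, then (20) gives $D\le c$. Otherwise $1<t_{l+1}-t_k\le1+h_*$. Then one of $x_{k+1},\dots,x_{l+1}$ has norm at most $c$, and (20) with that index gives $D\le c$.

This is the second inequality of Definition 5. As in Proposition 9, (10) and (19) now give $\Phi_k(x)\le\Phi_k(0)+c(1+\|x\|^2)$. Inserting this into (10) gives
$$\sum_{r=k+1}^ih_rq_r\le c(1+\|x_k\|^2+t_i-t_k)\tag{21}$$
for all $1$-optimal trajectories. The Lipschitz estimate follows from (19) and (21). ∎

By *discrete MPC* we mean the following scheme. In every step, (18) is solved on the same grid, and the piecewise constant control is applied to the continuous system on $[0,\tau]$.

**Theorem 15.** *Let Assumption 1 hold with $U_{\rm ad}$ closed and convex, and let $\|x_0\|_V\le R$ and $\tau\in(0,1]$. Let $S=t_m$ be any grid point and $h=\max_{i\le m}h_i$. There is $c(R)\geq1$, independent of $T$, $\tau$, $S$ and the grid, with the following property. If $S\ge c(R)$ and $c(R)S\sqrt h\le\tau$, and if (18) is solved to within $\sqrt h$ of its optimal value, then the closed loop of discrete MPC is bounded in $V$ and*
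$$\int_0^t\ell(x,u)\le\ell^*t+c(R)+c(R)\Big(\frac1{\sqrt S}+\frac{S\sqrt h}\tau\Big)t\qquad\forall t\in\tau\mathbb N .$$

*Proof.* We verify (6) for the horizon $S$ and the terminal cost $\Phi=\Phi_m$, which is allowed by Lemma 14. Consider one step whose initial state has $V$-norm at most $R'$. Until the last paragraph, $c$ may depend on $R'$.

Call a continuous and a discrete trajectory on $[0,S]$ with this initial state *partners* if $u_i-Kx_i$ is the mean of $w=u-Kx$ over $(t_{i-1},t_i)$ for all $i\le m$. Every admissible continuous trajectory has an admissible partner, because $U_{\rm ad}$ is closed and convex. Every discrete trajectory has a partner with piecewise constant $w$. We write $\bar x,\bar u,\bar w$ for the piecewise constant discrete quantities and $\hat x$ for the piecewise linear interpolant.

If one of the partners comes from a $1$-optimal solution, then $\int_0^S\|w\|^2\le cS$ by Proposition 9 ii) or (21). Testing both equations with the state and using (2) shows that both partners satisfy $\sup\|x\|^2+\int_0^Sq\le cS$. By (3) and its discrete version, which follows from the convexity of $\varphi$,
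$$\int_0^S\|x'\|^2+\|\hat x'\|^2\le cS.$$
We now use the standard energy argument for the implicit Euler method, cf. [18]. Testing the difference of the equations with $x-\bar x$ gives
$$\tfrac12\tfrac d{dt}\|x-\hat x\|^2+\gamma\|x-\bar x\|^2\le\langle x'-\hat x',\bar x-\hat x\rangle+\langle B(w-\bar w),x-\bar x\rangle .$$
Here $\|\bar x-\hat x\|\le h\|\hat x'\|$. In the integral of the last term over the $i$-th step we may replace $\bar x$ by $x(t_i)$, since $w-\bar w$ has mean zero. That integral is thus at most $ch\int_{t_{i-1}}^{t_i}(\|w\|^2+\|x'\|^2)$. Altogether,
$$\|x(S)-x_m\|^2+\int_0^S\|x-\bar x\|^2\le chS.\tag{22}$$

Note that $\bar u$ is the stepwise mean of $u+K(\bar x-x)$, and equals it if $w$ is piecewise constant. By (22) and the inequalities of Jensen and Cauchy–Schwarz, passing to the partner increases the cost, including $\Phi$, by at most $cS\sqrt h$. We use this in both directions. It follows that the partner $(x,u)$ of the computed solution is $cS\sqrt h$-optimal for $v^\Phi_S$. Hence it satisfies (6) with $\eta\tau=cS\sqrt h$.

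The applied control $\bar u$ differs from $u$ by at most $c\sqrt{hS}$ in $L_2(0,\tau;U)$. By Gronwall's lemma, the states differ by at most $c\sqrt{hS}$ on $[0,\tau]$. By Proposition 9 iii), this changes the left-hand side of (6) by at most $cS\sqrt h$. So the actual step satisfies (6) with $\eta=c(R')S\sqrt h/\tau$.

As long as (6) holds with $\eta\le1$, Theorem 13 i) and Lemma 4 bound the closed loop in $V$ by a number $R'\geq R$ that depends only on $R$. For this $R'$ and $c(R)$ large, the hypothesis gives $\eta\le1$. By induction (6) holds in all steps, and Theorem 13 ii) concludes the proof. ∎

**Example 16.** On a uniform grid, let $S$ be the last grid point not exceeding $\min\{T,(\tau^2/h)^{1/3}\}$. For large $T$ and small $h/\tau^2$, the long-run average cost exceeds $\ell^*$ by at most
$$c(R)\big(T^{-1/2}+(h/\tau^2)^{1/6}\big).$$

The exponential grid of [12] is defined by $e^{-t_{i-1}}-e^{-t_i}=(1-e^{-T})/n$. Let $S$ be the last grid point not exceeding $\min\{T,\frac12\log n\}$. Then $h\le n^{-1/2}$, and for $n\ge4$ the next step, if there is one, has length at most one. For fixed $\tau$ and large $n$ and $T$, the excess is therefore at most
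$$c(R)\big(T^{-1/2}+(\log n)^{-1/2}\big).$$
This scheme is thus asymptotically optimal for static targets of any size, with no coupling between $n$ and $T$.

## 6. An example attaining the rate

The mechanism of the example is the endless postponement observed in discrete time in [17, Example 4]. Every optimal plan begins by waiting, so the closed loop waits forever. In our example a controller starts a clock and wants to avoid a toll that falls due shortly before time $T$. Delaying the running clock by $\sqrt T$ has a cost of order one. It is therefore cheaper to wait at the start, at a small price of order $T^{-1/2}$ per unit time.

**Theorem 17.** *There are a problem satisfying Assumption 1, with $V=H=U=U_{\rm ad}$ infinite-dimensional, and constants $\beta,T_0>0$ with the following property. For every $T\ge T_0$ there is $x_0$ with $\|x_0\|=1$ such that, for every $\tau\in(0,1]$, Algorithm 6 with $\Phi=0$ and $\eta=0$ is well defined and each of its closed loops satisfies*
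$$\ell(x(t),u(t))\ge\ell^*+\frac\beta{\sqrt T}\qquad\text{for a.e. }t\ge0.$$

*Proof.* *Step 1: a curve that does not return.* Let $Z=L_2(-1,1;\mathbb C)$ with normalized measure, regarded as a real Hilbert space. The operator $(\Lambda z)(\xi)=\mathrm i\xi z(\xi)$ is bounded and skew-adjoint. The curve $p(\theta)=e^{\theta\Lambda}1$ satisfies
$$\|p\|=1,\qquad\|p'\|^2=\tfrac13,\qquad\|p(\theta)-p(\theta')\|^2=2-2\,\frac{\sin(\theta-\theta')}{\theta-\theta'}.$$
In particular, points of the curve are close only if their parameters are close. Let $d(z)$ be the distance from $z$ to the curve.

We apply the inverse function theorem at $p(0)$ and use the unitary group $e^{\theta\Lambda}$. This gives $\rho\in(0,\frac14)$ such that every $z$ with $d(z)<3\rho$ has a unique representation
$$z=e^{\theta(z)\Lambda}(1+w),\qquad w\perp\Lambda1,\qquad\|w\|<3\rho,$$
and then $\|w\|=d(z)$. On this tube, $\theta$ and $d^2$ are smooth with bounded first and second derivatives. Moreover $\langle\nabla\theta(z),\Lambda z\rangle=1$.

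*Step 2: the problem.* Choose smooth functions as follows.

- $b$ is odd, with $b(y)=y$ on $[0,1]$, $b\ge0$ on $[0,\infty)$ and $b=0$ on $[\frac32,\infty)$.
- $\zeta$ is even with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$.
- $\chi$ is even with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[\frac34,\infty)$.
- $g\ge0$ is supported in $[0,3]$ and equals $1$ on $[1,2]$.
- $\psi\colon Z\to[0,1]$ is a function of $d^2$, equal to $1$ for $d\le\rho$ and to $0$ for $d\ge2\rho$.
- $\omega$ is nondecreasing, vanishes on $[0,4]$, and satisfies $\omega(s)=s$ for large $s$.

On $H=\mathbb R\times Z$, with $x=(y,z)$ and $u=(u_1,u_2)$, consider
$$y'=b(y)+u_1,\qquad z'=\chi(y)\psi(z)\Lambda z+u_2,$$
$$j=\psi\cdot\Big(\tfrac12d^2+g(\theta)+\zeta(y)\sum_{k\ge1}\zeta(\theta+k)\Big[\tfrac12(\theta+k)^2+\frac\beta{\sqrt k}\Big]\Big)+1-\psi+\omega(\|x\|^2).$$
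The constant $\beta\in(0,1]$ is fixed in Step 4.

The drift vanishes at $0$ and is bounded together with its first two derivatives. The cost $j$ has a bounded Hessian and grows quadratically. Hence Assumption 1 holds with $A=B=I$, $G=0$, $K$ a large negative multiple of $I$, and $\kappa$ small. The point $(0,p(4))$ is an uncontrolled equilibrium of zero cost, so $\ell^*=0$.

For large $T$ put $k=\lfloor T-\sqrt T\rfloor$, $z_*=p(-k)$ and $x_*=(0,z_*)$. The function $W=\frac12d^2+\frac12(\theta+k)^2$ vanishes at $z_*$, and its Hessian there is at least the identity. By the group symmetry there is $\rho_1\in(0,\rho/2]$, independent of $k$, such that for $\|x-x_*\|\le2\rho_1$ the dynamics are $y'=y+u_1$, $z'=u_2$ and
$$j=W+\frac\beta{\sqrt k},\qquad W\ge\tfrac14\|z-z_*\|^2,\qquad\langle\nabla W,z-z_*\rangle\ge\tfrac12\|z-z_*\|^2.\tag{23}$$

*Step 3: cheap trajectories wait.* Call a trajectory on $[0,T]$ *cheap* if $\|x(0)-x_*\|\le\rho_1/4$ and its cost is at most $\beta_*$. We choose $\beta_*>0$ small, independently of $T$ and $\beta$.

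Since $\|x'\|\le c+\|u\|$, we have $\|x'\|\le c(\epsilon)\ell$ wherever $j\ge\epsilon$. The length of a cheap trajectory inside $\{j\ge\epsilon\}$ is thus at most $c(\epsilon)\beta_*$. For small $\beta_*$, it follows that $d$ cannot cross $[\rho/2,\rho]$ and $\theta$ cannot cross $[1,2]$. Hence
$$d\le\rho,\qquad\theta\le2,\qquad\theta'=\chi(y)+\langle\nabla\theta,u_2\rangle\qquad\text{on }[0,T].\tag{24}$$

Suppose that $\|x-x_*\|$ reaches $\rho_1$, for the first time at $t_1$. By (23) and the same length estimate, $\|z-z_*\|$ cannot cross $[\rho_1/4,\rho_1/2]$ up to time $t_1$. Thus $|y(t_1)|\ge2\epsilon$ with $\epsilon=\rho_1/4$. By symmetry we may assume $y(t_1)>0$.

While $y\in[\epsilon,1]$, we have $y'\ge\epsilon/2-u_1^2/(2\epsilon)$. During a stay of duration $s$ in this range, $y$ therefore increases by at least $\epsilon s/2-\beta_*/\epsilon$. Let $\beta_*<\epsilon^2$. Then $y$ does not fall to $\epsilon$, reaches $1$ before time $t_1+4/\epsilon$ unless the horizon ends first, and stays above $\frac34$ afterwards. By (24),
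$$2\ge\theta(z(T))\ge-k-1+\big(T-t_1-4/\epsilon\big)-c\sqrt{\beta_*T}.$$
We fix $\beta_*$ so that also $c\sqrt{\beta_*}\le\frac14$. Since $T-k\ge\sqrt T$, we get $t_1\ge\sqrt T/2$ for large $T$. Every cheap trajectory thus satisfies
$$\|x(t)-x_*\|\le\rho_1\qquad\text{for }0\le t\le\sqrt T/2.\tag{25}$$

*Step 4: minimizers exist and are cheap.* Let $\|x(0)-x_*\|\le r$, where $0<r\le\rho_1/4$. Move linearly to $x_*$ in unit time and rest there until time $2\sqrt T$. Then move $y$ linearly to $r$ in unit time, and use $u=0$ afterwards.

Within a further time $|\log r|$, $y$ reaches $\frac12$, and until then $z=z_*$. From then on the cost vanishes, because $d=0$, $\|x\|^2\le4$ and $\theta\le-k+T-2\sqrt T<0$. For large $T$ the total cost is at most
$$cr^2+\beta\,\frac{2\sqrt T+1+|\log r|}{\sqrt k}\le cr^2+3\beta.$$
We fix $r$ and $\beta$ such that this is at most $\beta_*/2$.

A minimizing sequence $(y_n,z_n,u_n)$ can therefore be taken cheap. Along a subsequence, $u_n$ converges weakly, $z_n(t)$ converges weakly to some $z(t)$ for every $t$, and $y_n$ and $\theta(z_n)$ converge uniformly, the latter to some $\vartheta$. The normal coordinates $w_n(t)$ then converge weakly to $e^{-\vartheta(t)\Lambda}z(t)-1$. Uniqueness of the representation in Step 1 gives $\theta(z)=\vartheta$ and $d(z)\le\liminf d(z_n)\le\rho$. Hence the equation passes to the limit, and the cost is lower semicontinuous by Fatou's lemma. So a minimizer exists, and all minimizers are cheap.

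*Step 5: the closed loop is trapped.* By (23) and (25), the running cost on $[0,\sqrt T/2]$ of a minimizer, and of its small variations, is
$$\tfrac12(y'-y)^2+\tfrac12\|z'\|^2+W(z)+\beta/\sqrt k.$$
The Euler–Lagrange equations are $y''=y$ and $z''=\nabla W(z)$. By (23), the function $\phi=\|x-x_*\|^2$ satisfies $\phi''\ge\phi$. For $0\le t\le1$ and large $T$, the maximum principle gives
$$\phi(t)\le r^2e^{-t}+\rho_1^2\frac{\sinh t}{\sinh(\sqrt T/2)}\le r^2\Big(1-\frac t2\Big)+\frac{2\rho_1^2\,t}{\sinh(\sqrt T/2)}\le r^2.$$
By induction, every closed loop starting in $x_0=x_*$ stays in the ball of radius $r$ around $x_*$. There $\ell\ge\beta/\sqrt k\ge\beta/\sqrt T$. ∎

## 7. Conclusion and outlook

For autonomous problems satisfying Assumption 1, standard MPC with globally solved subproblems is optimal on average up to $O(T^{-1/2})$, whatever the optimal regime is. The rate is sharp in this class. For time-discrete subproblems on a fixed grid, only an initial window has to be resolved. Several questions remain.

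First, the example of Section 6 is not a heat equation. The best rate for the tracking problems of Example 2 is not determined here, and we do not expect the dependence on the step size in Theorem 15 to be optimal.

Second, the proof of Theorem 13 uses the same value function in every step. Time-dependent targets, and adaptive grids that change from step to step as in [13], therefore require further arguments.

Finally, we have not treated state constraints, spatial discretization, boundary control or quasilinear equations. In the last two cases the main task would be to establish the second order estimate of Lemma 10.
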